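# A Short Proof of Cone Absorption in Two-Layer Convolutional Autoencoders, with Corrected Hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

An autoencoder trained on normal data often reconstructs anomalies poorly. Chen & Liu (2026) explain this through an absorption theorem: a kernel that enters the *cone set* of a feature stays there during training.

We give a short proof of absorption, using one norm estimate and the monotonicity of one scalar function. The network, loss, cone sets and conclusion are unchanged, and both normal and auxiliary features are covered. The parameter conditions have to change, because **the theorem is false under its published conditions**. We give counterexamples, and show that our two growth conditions are necessary at the first step, to leading order.

## 1 Introduction

Reconstruction-based anomaly detection (RBAD) flags an input when a model fitted to normal data reproduces it badly. To understand RBAD, one must know what that model learns. Chen & Liu (2026), henceforth CL, study this for a convolutional autoencoder with max pooling. Their main result, Theorem 1, says that the cone sets of a feature $v_k$ are nested, provided the initial one is nonempty:

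$$\tilde{\mathcal S}^t(k)\subseteq\tilde{\mathcal S}^{t+1}(k)\qquad\text{for }t=1,\dots,T. \tag{1}$$

Their parameter conditions appear in their Appendix D. We ask three questions.

- ($Q_1$) *What is needed to prove (1)?*
- ($Q_2$) *For which parameters does (1) hold?*
- ($Q_3$) *Can the published conditions be kept?*

**Setup.** We use the model of CL, recalled in Section 2. Equation labels such as (D.3) and (E.38) always refer to their paper.

**Theoretical Analysis.** CL's argument uses two preliminary lemmas, four separate estimates of the reconstruction residual, and a count of the kernels that share a patch. We instead estimate the whole update once, before taking coordinates. Up to a small error, each sample pushes a kernel toward the feature it selects, with a force that is monotone in its response. The norm bound and both cone inequalities can be read off from this formula.

**Contribution Statement.**

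1. We prove (1) under explicit conditions (Theorem 1), without using any result of CL or assuming that any cone set is nonempty. For every horizon $T$, the conditions can be met simultaneously for all features that occur in the data.
2. We do not prove (1) under the published conditions, and Theorem 2 shows that this is impossible. The published learning rate is too small for the published cones. Auxiliary features face a second obstruction, which changing the learning rate alone does not remove.

Section 3 states the results and Section 4 checks CL's recommended values. Related works are in Appendix A and the proofs are in Appendix D.

## 2 Problem Setup

Write $[N]=\{1,\dots,N\}$. An input consists of $P$ *patches* in $\mathbb R^d$. The *features* $v_1,\dots,v_d$ are an orthonormal basis. The first two are *normal* and the others are *auxiliary*.

### 2.1 Data Distribution

Let $\varepsilon$ be the noise level and put $\nu=\sqrt{2\varepsilon}$. A patch $x$ *contains* $v_k$ if $\|x-v_k\|\le\nu$.

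**Assumption 2.1 (Training data).** Every patch of the $N$ training samples contains a feature. A fraction $\beta_k$ of the samples have a patch containing $v_k$, and $\beta_1=\beta_2=1$.

These are the conventions of CL's proofs: see (E.26) for the noise, and the text before (E.39) for $\beta_k$ as an empirical frequency.

### 2.2 Network Structure

The network has kernels $w_1,\dots,w_C\in\mathbb R^d$. Its activation and the branchwise derivative are

$$\sigma(u)=\begin{cases}0,&u\le0,\\ u^2/(2c_0),&0<u\le c_0,\\ u,&u>c_0,\end{cases}\qquad \sigma'(u)=\min\{1,\max\{u,0\}/c_0\}.$$

In each input, kernel $j$ *selects* one patch $x$ that maximizes $\sigma(\langle w_j,x\rangle)$, with ties broken arbitrarily. The reconstruction of a patch $x$ is

$$y=\sum_{j\text{ selects }x}\sigma(\langle w_j,x\rangle)\,w_j. \tag{2}$$

### 2.3 Training Paradigm

The loss is $\|x-y\|^2$, summed over patches and averaged over samples. The initial kernels are independent $\mathcal N(0,\sigma_0^2I)$ vectors. Gradient descent uses rates $\eta_t\ge0$ with $\eta_0=0$, so $w_j^1=w_j^0$. CL take $\eta_t=0.2/t$.

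Fix a kernel $w=w_j^t$. Let $x_n$ be the patch it selects in sample $n$, let $y_n$ be the reconstruction of that patch, and let $u_n=\langle w,x_n\rangle$ be the *response*. The kernel enters the loss only through the term $\sigma(u_n)w$ of $y_n$. Differentiating with the selections held fixed gives the update

$$w_j^{t+1}=w+\frac{2\eta_t}{N}\sum_{n=1}^N\Big[\sigma(u_n)(x_n-y_n)+\sigma'(u_n)\langle x_n-y_n,w\rangle x_n\Big]. \tag{3}$$

Given a parameter $f_h>0$, define

$$M_t=\sigma_0f_h\prod_{s=1}^{t-1}(1+5\eta_s),\qquad E_t=3M_t(\nu+CM_t^2).$$

At CL's learning rate, $M_t=t\sigma_0f_h$ is exactly their norm bound. Like them, we study the phase in which the kernels are small.

**Assumption 2.2 (Small kernels).** We have $\|w_j^0\|\le\sigma_0f_h$ for all $j$, and $\nu+CM_T^2\le1/10$.

The first condition is the initialization event on which CL also work. For $f_h=2\sqrt d$ it has probability at least $1-Ce^{-d/2}$, by the standard bound $\Pr(\|Z\|\ge\sqrt d+s)\le e^{-s^2/2}$ for $Z\sim\mathcal N(0,I_d)$.

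## 3 Theoretical Analysis

### 3.1 Training Phase

The dynamics are governed by the function

$$g(u)=\sigma(u)+u\sigma'(u)=\begin{cases}0,&u\le0,\\ 3u^2/(2c_0),&0<u\le c_0,\\ 2u,&u>c_0.\end{cases}$$

It is nondecreasing, and

$$0\le g(u)\le2|u|\min\{1,|u|/c_0\}. \tag{4}$$

**Lemma 3.1.** *Under Assumptions 2.1 and 2.2, for all $t\in[T]$ and $j\in[C]$ we have $\|w_j^t\|\le M_t$ and*

$$w_j^{t+1}=w_j^t+2\eta_t\Big(\frac1N\sum_{n=1}^Ng(u_n)\,v_{k_n}+e\Big),\qquad\|e\|\le E_t, \tag{5}$$

*where $v_{k_n}$ is the feature contained in the selected patch $x_n$.*

**Definition 3.1 (Cone set; CL).** Let $c_1\in(0,1)$ and $f_r(t)\ge0$. The *height* is $h_t=t\sigma_0c_1f_h$, the *radius* is $r_t=t\sigma_0f_r(t)$, and

$$\tilde{\mathcal S}^t(k)=\{j:\ \langle w_j^t,v_k\rangle\ge h_t\ \text{ and }\ \langle w_j^t,v_l\rangle\le r_t\text{ for all }l\ne k\}.$$

**Theorem 1 (Absorption).** *Let Assumptions 2.1 and 2.2 hold and let $k\in[d]$. Suppose that for all $t\in[T]$,*

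$$h_t-r_t>2\nu M_t, \tag{G}$$

$$h_{t+1}-h_t\le2\eta_t\big(\beta_k\,g(h_t-\nu M_t)-E_t\big), \tag{H}$$

$$r_{t+1}-r_t\ge2\eta_t\big((1-\beta_k)\,g(r_t+\nu M_t)+E_t\big). \tag{R}$$

*Then $\tilde{\mathcal S}^t(k)\subseteq\tilde{\mathcal S}^{t+1}(k)$ for all $t\in[T]$. The same is true for arbitrary nonnegative sequences $h_t,r_t$.*

All three conditions involve only the parameters. At CL's learning rate, the gap condition (G) is their (D.1). The height and radius conditions (H) and (R) replace (D.2), (D.3) and (D.6). Appendix C gives an explicit choice that satisfies them for all features at once.

The conditions simplify when noise and initialization are small. We say that a statement holds *in the small limit* if it holds for all sufficiently small $\varepsilon,\sigma_0>0$, with the ratio $c_0/\sigma_0$ and all remaining parameters fixed.

**Corollary 3.1.** *Let Assumption 2.1 hold, and let $\eta_t=\eta/t$, $c_0<h_1$ and $0<r_t<h_t$. Suppose that*

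$$4\eta\beta_k>1\qquad\text{and}\qquad r_{t+1}-r_t>4\eta_t(1-\beta_k)\,r_t\min\{1,r_t/c_0\}\quad(t\in[T]). \tag{6}$$

*Then, in the small limit, (1) holds whenever $\max_j\|w_j^0\|\le\sigma_0f_h$. If the heights are changed to $h_t=t^ah_1$ with $0<a\le1$, the first condition becomes $4\eta\beta_k>a$.*

**Remark 3.1 (Comparison with CL).** From (E.38) on, CL omit the factor $1/N$ in (3), which amounts to taking $\eta=N/5$. After (E.46) they use the linear branch of $\sigma$, which requires $c_0<h_1$. In that setting, our condition $4\eta\beta_k>1$ reads $N\beta_k>5/4$. This is exactly the threshold in their (D.3) in the small limit.

For normal features, the second condition in (6) says only that $r_t$ strictly increases, as their recommended radius does. For auxiliary features, any strictly increasing radius satisfies it after multiplication by a small enough constant.

### 3.2 Necessity of the Conditions

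The next result shows that (H) and (R) cannot be weakened at $t=1$, apart from their error terms.

**Theorem 2 (Escape).** *Let Assumption 2.1 hold, with $C>d$, $0<r_1<h_1$, $h_1^2+r_1^2<M_1^2$ and $c_0\notin\{r_1,h_1\}$. Suppose that*

$$h_2-h_1>2\eta_1\beta_k\,g(h_1)\qquad\text{or}\qquad r_2-r_1<2\eta_1(1-\beta_k)\,g(r_1). \tag{7}$$

*Then, in the small limit, the following event has positive probability over the initialization: Assumption 2.2 holds, every cone set at times $0$ and $1$ is nonempty, and $\tilde{\mathcal S}^1(k)\not\subseteq\tilde{\mathcal S}^2(k)$.*

**Remark 3.2 (Counterexamples to the published statement).** Since $h_2-h_1=h_1$, condition (7) holds in both of the following cases.

1. *The published rate, with any feature.* If $\eta_1=0.2$, then $2\eta_1\beta_kg(h_1)\le0.8h_1<h_1$. The height grows faster than the kernel.
2. *Any rate, with a rare feature.* Let $\beta_k<1/2$, $c_0<r_1$ and $f_r(2)\le f_r(1)$. Avoiding (7) would require $4\eta_1\beta_k\ge1\ge4\eta_1(1-\beta_k)$, which is impossible.

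Appendix C realizes both cases with parameters that satisfy CL's constraints. The first case comes from the omitted factor $1/N$. The second arises because a kernel still selects a patch in samples that lack $v_k$, whereas (E.56) treats the selected patch as containing $v_k$.

## 4 Numerical Validation

Lemma 3.1 also lets us check CL's recommended values by hand. They are $d=20$, $C=24$, $c_0=0.01$, $c_1=0.5$, $\varepsilon=\sigma_0=0.001$, $f_h=0.2\sqrt d$ and $\eta_t=0.2/t$.

Suppose that all initial norms are at most $M_1$. For $t\le2$ we have $M_t=tM_1<0.0018$ and $\nu+CM_t^2<0.045$. Hence $|u_n|\le1.045M_t<0.19c_0$, so $g(u_n)<0.3M_t$, while $E_t<0.135M_t$. By (5), each of these two steps moves a kernel by less than $0.174M_1$. Therefore

$$\|w_j^3\|<1.35M_1<1.5M_1=h_3.$$

Every cone set is thus empty at $t=3$, whatever the radius.

## 5 Conclusion

($A_1$) *Absorption follows by taking coordinates in (5) and using the monotonicity of $g$.*

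($A_2$) *It holds for small kernels under (G), (H) and (R). Samples with the feature must keep the kernel above the height, and the radius must accommodate the pull of the other samples.*

($A_3$) *No. The published conditions allow a kernel to leave its cone after one update.*

## A Related Works

### A.1 Anomaly detection and RBAD

The model, the cone sets and statement (1) are due to CL. We also reuse two of their ideas: the inductive norm bound with factor $1+5\eta_t$, and the comparison of responses that identifies the selected patch (their Lemmas 3.1 and 3.2). Both are proved below. We know of no other proof or correction of their theorem.

The architecture is close to the winner-take-all autoencoder of Makhzani & Frey (2015). Kim & Kim (2026) and Wang et al. (2026) study the training dynamics of other detectors, namely autoencoders with a fixed decoder and one-class networks.

### A.2 Feature learning

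Brutzkus & Globerson (2020) give the closest earlier argument, for max-pooling classifiers. They show by induction that "lucky" filters grow linearly along one orthogonal pattern while their other coordinates stay bounded above. Using a smoothed ReLU to suppress small coordinates follows Allen-Zhu & Li (2023).

Treating a small network output as an error term, so that the neurons decouple, is a standard idea (Maennel et al., 2018; Boursier et al., 2022; Min et al., 2024). Xiang & Chakraborty (2026) apply it to convolutional classifiers. Lemma 3.1 is its form for the tied-weight update (3).

## B Limitations

Like CL's theorem, ours covers a finite horizon with small kernels. We make no claim about convergence or about their reconstruction-phase results. Our error terms differ from theirs, and the comparison in Remark 3.1 is only in the small limit. Theorem 2 establishes necessity only at the first step.

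Absorption also does not say that a cone is occupied. The cones allowed for rare features are narrow, and a random kernel may be unlikely to start in one.

## C Parameter Analysis

### C.1 An admissible choice for all features

Fix $T$, let $\beta$ be the smallest positive $\beta_k$, and set

$$\eta_t=\frac1{2\beta t},\qquad c_0=\frac{h_1}2,\qquad f_r(t)=\frac{\beta c_1f_h}{20\sqrt{Tt}}.$$

Choose $\varepsilon$ and $\sigma_0$ so that $E_T\le\beta r_1/8$. Bernoulli's inequality gives $M_T\le M_1T^{5/(2\beta)}$. So for fixed $\beta$, it suffices that $\varepsilon$ and $\sigma_0$ be inverse polynomial in $T$, $C$, $f_h$ and $1/c_1$.

For $t\in[T]$ we then have $r_t=r_1\sqrt t\le\beta h_1/20$ and $\nu M_t\le r_1/24$, which give (G). Also $\nu+CM_T^2\le r_1/(24M_1)<1/10$.

Let $\beta_k>0$. Since $h_t-\nu M_t\ge0.9h_t>c_0$, the right side of (H) is at least $1.8h_1-h_1/160>h_1$, so (H) holds. By (4),

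$$g(r_t+\nu M_t)\le4(25r_t/24)^2/h_1\le\beta r_t/4.$$

The right side of (R) is therefore at most $3r_t/(8t)\le(\sqrt2-1)r_t/t\le r_{t+1}-r_t$, so (R) holds.

### C.2 The published constraints

With $m=t\sigma_0f_h$ and $K=C-d$, CL's constraints (D.1), (D.2), (D.3) and (D.6) are

$$f_r(t)<(c_1-2\nu)f_h,\qquad c_0<c_1-\nu,$$

$$N\beta_k(1+\nu)\big(2(c_1-\nu)-(1+c_1)Km^2\big)\ge5c_1/2,$$

$$0.4N\beta_k\big(f_h(6\varepsilon+\nu+\nu Km)+f_r(t)(Km+\nu)\big)\le(t+1)f_r(t+1).$$

In the small limit, all four hold as soon as $0<f_r<c_1f_h$ and $N\beta_k>5/4$ for all $k$.

For example, take $d=20$, $P=10$, $C=24$ and $N=90$. Give each sample both normal features and eight cyclically consecutive auxiliary features, using each of the 18 possible blocks five times. Then $\beta_k=4/9$ for $k\ge3$. Take $c_1=1/2$, $f_r(t)=f_h/(4\sqrt t)$ and $c_0=r_1/2$.

These parameters satisfy the published constraints in the small limit, and Theorem 2 applies through Remark 3.2. Statement (1) fails with positive probability for each $k$ at the published rate, and for each $k\ge3$ at any rate.

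## D Complete Proofs

The first two proofs are the entire argument for absorption.

**Proof of Lemma 3.1.** We induct on $t$. Suppose that all kernels at time $t$ have norm at most $M=M_t$, which is true for $t=1$. Drop the index $n$, and let $v$ be the feature in $x$. Since $\langle x,w\rangle=u$, the bracket in (3) equals

$$g(u)\,v+\Big[g(u)(x-v)-\sigma(u)\,y-\sigma'(u)\langle y,w\rangle x\Big].$$

We have $\|x\|\le1.1$, so $\sigma(u)\le1.1M$ and $g(u)\le2.2M$. Also $\sigma'(u)\le1$, and (2) gives $\|y\|\le1.1CM^2$. The bracketed remainder therefore has norm at most

$$2.2\nu M+2.42CM^3\le E_t.$$

Averaging over the samples gives (5). Finally $E_t\le0.3M$, so

$$\|w_j^{t+1}\|\le M+2\eta_t(2.2M+0.3M)=M_{t+1}.\qquad\square$$

**Proof of Theorem 1.** Let $j\in\tilde{\mathcal S}^t(k)$. The response of kernel $j$ is at least $h_t-\nu M_t$ on a patch containing $v_k$, and at most $r_t+\nu M_t$ on any other patch. By (G), the first number is positive and exceeds the second. Hence $k_n=k$ in exactly the $\beta_kN$ samples that contain $v_k$.

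Now take coordinates in (5). Since $g$ is nonnegative and nondecreasing, (H) and (R) give

$$\langle w_j^{t+1},v_k\rangle\ge h_t+2\eta_t\big(\beta_k\,g(h_t-\nu M_t)-E_t\big)\ge h_{t+1},$$

$$\langle w_j^{t+1},v_l\rangle\le r_t+2\eta_t\big((1-\beta_k)\,g(r_t+\nu M_t)+E_t\big)\le r_{t+1}\qquad(l\ne k).$$

Thus $j\in\tilde{\mathcal S}^{t+1}(k)$. $\square$

**Proof of Corollary 3.1.** In the small limit, $h_t$, $r_t$, $M_t$ and $c_0$ are fixed multiples of $\sigma_0$, while $\nu M_t$ and $E_t$ are $o(\sigma_0)$. So Assumption 2.2 and (G) hold.

Take $a=1$ for the original heights. By concavity, $h_{t+1}-h_t\le ah_t/t$. Since $h_t>c_0$, the right side of (H) is $4\eta\beta_kh_t/t-o(\sigma_0)$. By (4), the right side of (R) is at most

$$4\eta_t(1-\beta_k)\,r_t\min\{1,r_t/c_0\}+o(\sigma_0).$$

The assumed inequalities are strict and there are finitely many $t$, so (H) and (R) hold. Apply Theorem 1. $\square$

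**Proof of Theorem 2.** Choose a normal feature $v_l$ with $l\ne k$, and a small $\xi>0$. Consider the initializations in which:

- all kernels have norm less than $M_1$;
- for each $i\in[d]$, kernel $i$ has $v_i$-coordinate greater than $h_1$ and all other coordinates negative;
- kernel $C$ strictly satisfies the inequalities defining $\tilde{\mathcal S}^1(k)$, and is at distance less than $\xi\sigma_0$ from $h_1v_k+r_1v_l$.

They form a nonempty open set, which has positive probability. On this set every cone set at times $0$ and $1$ is nonempty, and Assumption 2.2 holds in the small limit.

The responses of kernel $C$ to patches containing $v_k$, $v_l$ or another feature are within $\xi\sigma_0+\nu M_1$ of $h_1$, $r_1$ or $0$, respectively. Every sample contains $v_l$. So for small $\xi$ and $\nu$, the kernel selects $v_k$ when it is present and $v_l$ otherwise.

The rescaled function $s\mapsto g(\sigma_0s)/\sigma_0$ is fixed in the small limit, and is continuous at $h_1/\sigma_0$ and $r_1/\sigma_0$. Hence (5) gives, uniformly on our set as $\xi,\varepsilon,\sigma_0\to0$,

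$$w_C^2=\big(h_1+2\eta_1\beta_kg(h_1)\big)v_k+\big(r_1+2\eta_1(1-\beta_k)g(r_1)\big)v_l+o(\sigma_0).$$

By (7), one of the two displayed coefficients violates its cone inequality at time $2$ by a fixed positive multiple of $\sigma_0$. For small enough $\xi$, $\varepsilon$ and $\sigma_0$, we conclude that $C\in\tilde{\mathcal S}^1(k)\setminus\tilde{\mathcal S}^2(k)$. $\square$
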